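\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\La}{\left\langle}
\newcommand{\Ra}{\right\rangle}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\sign}{\mathop{\rm sign}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exact learning curves of $\ell_1$-regularized two-layer networks\\
with super-quadratic activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
Learning is analyzed rigorously for two-layer networks of unrestricted width
whose activation grows like $x^p$ with $p>2$. Both layers are optimized
globally, with normalized hidden weight vectors, a convex loss and an $\ell_1$
penalty on the read-out. For a nonnegative or odd activation, finitely many
relevant inputs, $N$ irrelevant Gaussian inputs and $\alpha N^{p/2}$ examples,
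the large $N$ limit is given by an explicit variational problem. In the
irrelevant directions the hidden units condense on single training examples.
For balanced binary labels this yields in closed form the size of the training
set at which pure memorization ends. A second solution holds for activations
without an affine part and noisy teachers with orthonormal hidden units, in a
specified range of sizes. For the fourth Hermite polynomial it includes a
teacher of width $N$, learned from order $N^{5/2}$ examples.
\end{abstract}

A long-standing aim of the statistical physics of learning is to calculate the
learning curve of a multilayer network that chooses its own features
\cite{Eng01}. A clean version of the problem puts no limit on the number of
hidden units and penalizes the sum of the absolute read-out weights
\cite{Ben06,Bac17}. For wide homogeneous networks this norm also arises as the
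implicit bias of gradient descent \cite{Chi20}. Such a network has enough units
to learn its training set by heart. One would like to know how many examples
are needed before it learns the rule instead, what function it then computes,
and what its hidden units look like.

For the quadratic activation sharp answers are known, because the network
reduces to a matrix \cite{Mai24,Erb25,Def25}. Higher powers lead to tensors,
and are singled out in \cite{Mai24} as a case where this approach meets open
problems. For general activations there are non-rigorous theories of Bayesian
learning \cite{Bar25} and of training dynamics \cite{Mon25}. The competition
between learning a signal and fitting noise has been treated rigorously for
special data models in which the dimension exceeds the number of examples
\cite{Cao22,Gla23}; the first of these works uses the activation $x_+^p$ with
$p>2$. Experiments on delayed generalization suggest that a generalizing and a
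memorizing circuit compete \cite{Mer23}, and that they are equally costly at a
critical size of the training set \cite{Var23}.

My starting point is a result on unsupervised learning. Urbanczik \cite{Urb03}
studied independent component analysis in $N$ dimensions with one non-Gaussian
source $\gamma$, a contrast function $g(x)\sim x^p$ and $P=\alpha N^{p/2}$
examples. By a cavity argument he found that the largest empirical contrast at
overlap $r$ with the source is
\begin{equation}
C_r=(1-r^2)^{p/2}/\alpha+\La g(r\gamma+\sqrt{1-r^2}\,z)\Ra ,
\label{urb}
\end{equation}
where $z$ is a standard Gaussian. The first term comes from aligning the weight
vector with a single example. As an order of magnitude, the scale $N^{p/2}$ has
since been established rigorously \cite{Gue07,Ada10,Aud23}. The link to
networks is that, at the optimum, each hidden unit maximizes an empirical
contrast in which the examples are weighted by Lagrange multipliers.

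In this Letter I show that this condensation on single examples makes the whole
network solvable. Theorem~\ref{T1} treats rules that depend on finitely many
inputs, for nonnegative or odd activations. It identifies the limits of the
trained network and the structure of its hidden units, and leads to a formula
for the critical size of the training set. Theorem~\ref{T2} gives the learning
curve for noisy teachers with a growing number of orthonormal units, for
activations without an affine part. I know of no earlier sharp learning curve
for such networks with an activation growing faster than quadratically. Both
theorems concern global minima, and neither uses Eq.~(\ref{urb}) as an
assumption.

\medskip
To fix the model, let $p>2$ and let the activation $g$ be twice continuously
differentiable with $g''$ polynomially bounded. I assume that the limit
\[
g_\infty(x)=\lim_{t\to\infty}g(tx)/t^p
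\quad\mbox{exists, with}\quad g_\infty(1)=1,\quad |g_\infty(-1)|\le1 .
\]
Examples are $x_+^p$, $|x|^p$, $x|x|^{p-1}$ and all monic polynomials of degree
$p$. Here $x_\pm=\max(\pm x,0)$. The expansion of $g$ in orthonormal Hermite
polynomials is written $g=\sum_jc_jh_j$. Angle brackets denote averages over a
fresh example or over a standard Gaussian $z$, and $[x]=x/|x|$.

An input is $\xi=(\gamma,\zeta)\in\R^k\times\R^N$, where $\zeta$ is standard
Gaussian and $\gamma$ has a fixed law with $\langle e^{c|\gamma|}\rangle<\infty$
for some $c>0$. The learning rule is rotation invariant, so an unknown
orthogonal mixing of the inputs would change nothing. A hidden unit is a sign
$s$ together with a unit vector $J=(r,J_\perp)\in\R^k\times\R^N$, and I write
$\rho=|J_\perp|$. A network is a finite positive measure $\omega$ on the hidden
units. Its output and norm are
\[
f(\xi)=\int s\,g(J^T\xi)\dd\omega,\qquad \|f\|=\int\dd\omega .
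\]
For $f=\sum_ja_jg(J_j^T\xi)$ the norm is $\sum_j|a_j|$. Given a set $\D$ of
$P=\alpha N^{p/2}$ independent examples $(\xi^\mu,y^\mu)$, where the rounding of
$P$ is immaterial, training minimizes
\begin{equation}
E_\D(f)=\frac{\|f\|}{\alpha}+\frac1P\sum_{\mu=1}^P\ell(y^\mu,f(\xi^\mu)).
\label{energy}
\end{equation}
The loss $\ell(y,u)\in[0,\infty]$ is lower semicontinuous, and convex in $u$.
Infinite values admit two hard losses. \emph{Interpolation} has $\ell=0$ if
$u=y$, and \emph{maximal margin}, for $y=\pm1$, has $\ell=0$ if $yu\ge1$; in
both cases $\ell=\infty$ otherwise. The minimum of (\ref{energy}) is attained
by compactness, and by Carath\'eodory's theorem $P+1$ units suffice.

A network is called \emph{trained} if its energy exceeds the minimum by at most
some fixed sequence tending to zero with $N$. Throughout, $o(1)$ stands for a
bound that tends to zero and holds with probability tending to one, uniformly
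in the networks, units and examples under discussion. Constants $C$ do not
depend on $N$.

In the limit, the $N$ irrelevant directions collapse to one coordinate $d$.
Define a \emph{type} to be $\theta=(s,r,d)\in\{\pm1\}\times\R^k\times\R$ with
$|r|^2+d^2=1$, and set
\[
\bar g_r(\gamma)=\La g(r^T\gamma+\sqrt{1-|r|^2}\,z)\Ra_z,\qquad
m(\theta)=s\,g_\infty(d),\qquad
F_\nu(\gamma)=\int s\,\bar g_r(\gamma)\dd\nu
\]
for a finite positive measure $\nu$ on the types. The quantities $\bar g_r$ and
$m$ correspond to the two terms of (\ref{urb}). For a pair of prices
$b=(b_+,b_-)\in[0,\infty)^2$ let
\[
|e|_b=b_+e_++b_-e_-,\qquad
\ell_b(y,u)=\inf_{e\in\R}\{\ell(y,u+e)+|e|_b\}.
\]
If $\ell(y,y)$ is finite, $\ell_b(y,\cdot)$ is convex and Lipschitz with
constant $\max b_\pm$. The limiting problem is
\begin{equation}
E_*=\min_\nu\,\sup_b\,L_b(\nu),\qquad
L_b(\nu)=\frac1\alpha\int(1-|m|_b)\dd\nu+\La\ell_b(y,F_\nu(\gamma))\Ra .
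\label{limit}
\end{equation}
Under the assumptions that follow, each $L_b$ is weakly continuous and
$L_0(\nu)\ge|\nu|/\alpha$, where $|\nu|$ is the total mass. So the minimizers
form a nonempty compact set $\mathcal M$.

\begin{theorem}\label{T1}
Let $g$ be nonnegative or odd. Fix $\alpha>0$ and the law of $(\gamma,y)$, with
$\langle y^2+\ell(y,y)\rangle<\infty$, and let $\zeta$ be independent of
$(\gamma,y)$. Then $\min E_\D=E_*+o(1)$ as $N\to\infty$, and every trained
network has the following properties.
\begin{itemize}
\item[(a)] On fresh inputs,
$\min_{\nu\in\mathcal M}\langle(f(\xi)-F_\nu(\gamma))^2\rangle=o(1)$.
\item[(b)] The hidden units condense on single examples:
$\int\min_\mu{\rm dist}(J_\perp,\R\zeta^\mu)\dd\omega=o(1)$.
\item[(c)] Fix $\eta\in(0,1)$ and call example $\mu$ \emph{stored} if the units
with $J_\perp\ne0$ and $|[J_\perp]^T[\zeta^\mu]|\ge1-\eta$ have positive mass.
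With $\bar f(\gamma)=\langle f(\gamma,\zeta)\rangle_\zeta$,
\[
\frac1P\sum_{\mu\ {\rm not\ stored}}|f(\xi^\mu)-\bar f(\gamma^\mu)|=o(1).
\]
\end{itemize}
\end{theorem}

If all minimizers give the same $F_\nu$, part (a) determines the learning curve.
Part (c) says that, apart from $o(P)$ exceptions, the network treats a training
example differently from a fresh input only by keeping a copy of its direction
in a hidden unit.

The second theorem concerns a teacher which is itself wide. Take $k=0$ and
\[
y=f_0(\xi)+\sqrt\Delta\,z,\qquad f_0(\xi)=\sum_{i=1}^Ha_i\,g(B_i^T\xi),
\]
with independent noise of fixed variance $\Delta>0$ and orthonormal $B_i$. The
width $H\le N$ and the $a_i$ may depend on $N$, subject to $\sum_ia_i^2\le C$.
The loss is $\ell(y,u)=\ell(y-u)$, where $\ell(0)=0$ and $\ell$ is not
identically zero. Put $v=\langle g(z)^2\rangle$ and
\[
\tilde\ell(t)=\min_e\{\ell(t-e)+|e|\},\qquad
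\Phi(t)=\La\tilde\ell(t+\sqrt\Delta\,z)\Ra,\qquad
\chi(\epsilon)=\La\Phi''(\sqrt\epsilon\,z)\Ra .
\]
The function $\tilde\ell$ is convex, $1$-Lipschitz and not affine. Hence
$\Phi''>0$ and all derivatives of $\Phi$ are bounded. For the square loss,
$\tilde\ell$ is Huber's loss, as is familiar from regression with one penalized
offset per example \cite{She11}. Let $(\tau,\epsilon)$ be any solution of
\begin{equation}
\epsilon=v\sum_{i=1}^H\min(a_i^2,\tau^2),\qquad
\alpha\,v\,\tau\,\chi(\epsilon)=1 .
\label{self}
\end{equation}
Since $\epsilon\le C$, a solution exists by the intermediate value theorem, and
$\alpha\tau$ lies between two positive constants. Finally let
\[
f_*(\xi)=\sum_{i=1}^H\hat a_i\,g(B_i^T\xi),\qquad
\hat a_i=\sign(a_i)\,(|a_i|-\tau)_+ .
\]

\begin{theorem}\label{T2}
In this teacher model let $c_0=c_1=0$, and let $\alpha\to\infty$ with
$\alpha\le N^{p/2-1-\sigma}$ for some fixed $\sigma>0$. Assume that either
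\[
{\rm(I)}\ \ H=o(N)\ \mbox{ and }\ \alpha=o(\sqrt N),\qquad\mbox{or}\qquad
{\rm(II)}\ \ c_2=0\ \mbox{ and }\ \alpha=O(\sqrt N).
\]
Then $\min E_\D=\|f_*\|/\alpha+\langle\Phi(\sqrt\epsilon\,z)\rangle+o(1)$, and
every trained network has the following properties.
\begin{itemize}
\item[(a)] $\langle\min(1,|f-f_*|)\rangle=o(1)$, and on a fresh input $f_0-f$ is
asymptotically a centred Gaussian of variance $\epsilon$. If $g$ is a
polynomial, also $\langle(f-f_0)^2\rangle=\epsilon+o(1)$.
\item[(b)] For fixed $\eta>0$, the units at distance more than $\eta$ from all
$\pm B_i$ and all $\pm[\xi^\mu]$ have total mass $o(\alpha)$.
\end{itemize}
\end{theorem}

As an illustration take interpolation, for which
$\chi(\epsilon)=\sqrt{2/(\pi(\Delta+\epsilon))}$, and a teacher of unit variance
with $|a_i|=(vH)^{-1/2}$ and $H\to\infty$. Within the range of the theorem,
(\ref{self}) gives
\begin{equation}
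\epsilon=
\begin{cases}
1,& P\le\sqrt{1+\Delta}\,P_c,\\[2pt]
\dfrac{\Delta}{(P/P_c)^2-1},& P\ge\sqrt{1+\Delta}\,P_c,
\end{cases}
\qquad P_c=\sqrt{\frac{\pi H}{2v}}\;N^{p/2}.
\label{curve}
\end{equation}
For $g(x)=x^4-6x^2+3$ one may take $H=N$, and then
$P_c=\sqrt{\pi/48}\,N^{5/2}$. As $\Delta\to0$, the curve (\ref{curve})
approaches a step function, like the one found for a single unit in
\cite{Urb03}.

\medskip
I now turn to the proofs. They rest on three lemmas, which hold in the setting
of either theorem. Since $P$ is polynomial in $N$, union bounds give
\begin{equation}
|\gamma^\mu|\le C\ln N,\qquad|\zeta^\mu|=(1+o(1))\sqrt N,\qquad
[\zeta^\mu]^T[\zeta^{\mu'}]=o(1)\quad(\mu\ne\mu')
\label{typ}
\end{equation}
for all examples, with probability tending to one. The first step is to
separate large from small fields, a standard device for empirical moments
\cite{Ada10}. Let $K=(\ln N)^2$, let $g_K(x)=g(\max\{-K,\min\{x,K\}\})$, and let
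$f_K$ be the output of $\omega$ when $g$ is replaced by $g_K$. Say that example
$\mu$ is \emph{active} for $J$ if $|J^T\xi^\mu|>K$. Put
$d_\mu=J_\perp^T[\zeta^\mu]$ if $\mu$ is active and $d_\mu=0$ otherwise. For
$I\subset\{1,\dots,N\}$, let $J_I$ be the restriction of $J_\perp$ to $I$.

\begin{lemma}\label{L1}
Let $n=o(N)$. Uniformly in $J$ and in all $I$ with $|I|\le n$,
\begin{gather}
\sum_\mu d_\mu^2\le\rho^2-|J_I|^2+o(1),\label{bessel}\\
\sum_\mu\left|N^{-p/2}(g-g_K)(J^T\xi^\mu)-g_\infty(d_\mu)\right|=o(1).
\label{spike}
\end{gather}
\end{lemma}

\begin{proof}
The norm of a standard Gaussian $n_1\times n_2$ matrix exceeds
$\sqrt{n_1}+\sqrt{n_2}+t$ with probability at most $e^{-t^2/2}$ \cite{Dav01}.
Consider the matrix with rows $\zeta^\mu$ and take $n_1=\lceil8N/K^2\rceil$.
There are only $e^{o(N)}$ ways to choose $n_1$ rows and a set $I$. So every
submatrix of $n_1$ rows has norm at most $(1+o(1))\sqrt N$, and its restriction
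to the columns in $I$ has norm $o(\sqrt N)$.

By (\ref{typ}), an active example has $|J_\perp^T\zeta^\mu|>K/2$. As
$n_1K^2/4\ge2N$, fewer than $n_1$ examples are active. Applying the two norm
bounds to the parts of $J_\perp$ outside and inside $I$ gives (\ref{bessel}).

Inactive examples contribute zero to (\ref{spike}). For active ones
$J^T\xi^\mu=(1+o(1))\sqrt N d_\mu$, and so
$N^{-p/2}g(J^T\xi^\mu)=g_\infty(d_\mu)+o(1)|d_\mu|^p$. These errors sum to
$o(1)$ by (\ref{bessel}). The terms with $g_K$ sum to at most
$Cn_1K^pN^{-p/2}=o(1)$, because $p>2$.
\end{proof}

\begin{lemma}\label{L2}
Fix $b$ and $C$. Uniformly over networks with $\|f\|\le C\alpha$ and over the
choice of one example $\mu_0$,
\begin{equation}
E_\D(f)\ge\frac1\alpha\int\Big(1-\sum_{\mu\ne\mu_0}|s\,g_\infty(d_\mu)|_b\Big)
\dd\omega+\La\ell_b(y,f(\xi))\Ra-o(1).
\label{lower}
\end{equation}
\end{lemma}

\begin{proof}
I first show that
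\begin{equation}
\frac1P\sum_\mu\ell_b(y^\mu,f_K(\xi^\mu))=\La\ell_b(y,f(\xi))\Ra+o(1).
\label{ulln}
\end{equation}
The ordinary law of large numbers applies to $\ell_b(y,0)$. For the remainder
$\ell_b(y,f_K)-\ell_b(y,0)$ use symmetrization with random signs
$\varsigma_\mu$ and the contraction principle. The latter states that composing
with $L$-Lipschitz functions vanishing at zero increases the expected supremum
of the absolute Rademacher sum by at most a factor $2L$
\cite[Theorem 4.12]{Led91}. Apply it first to the loss and then to $g_K-g(0)$.
The expected uniform deviation is at most
\[
C\alpha\,{\mathbb E}\sup_J\Big|\frac1P\sum_\mu\varsigma_\mu g_K(J^T\xi^\mu)\Big|
\le C\alpha K^C\sqrt{N/P}=CK^C\sqrt{\alpha N^{1-p/2}}\to0 .
\]
The fields $J^T\xi$ have uniformly exponential tails, so
$\langle|f-f_K|\rangle\le C\alpha e^{-K/C}\to0$. This proves (\ref{ulln}).

Each single term of the sum in (\ref{ulln}) is at most
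$\ell_b(y^\mu,0)+C\alpha K^p=o(P)$, so the term $\mu_0$ may be omitted. In
$E_\D$ it can be dropped because $\ell\ge0$. For the other examples use
$\ell(y,f)\ge\ell_b(y,f_K)-|f-f_K|_b$. Since $|\cdot|_b$ is sublinear,
(\ref{spike}) gives
\[
\frac1P\sum_{\mu\ne\mu_0}|(f-f_K)(\xi^\mu)|_b\le
\frac1\alpha\int\sum_{\mu\ne\mu_0}|s\,g_\infty(d_\mu)|_b\dd\omega+o(1).\qedhere
\]
\end{proof}

The last lemma goes in the opposite direction. It shows that any list of
corrections can be stored exactly, which is what the hard losses require.

\begin{lemma}\label{L3}
With probability tending to one, for every $e\in\R^P$ there is a network $f_e$
with $f_e(\xi^\mu)=e^\mu$ for all $\mu$ and, if $c_0=0$,
\[
\frac{\|f_e\|}\alpha\le\frac1P\sum_\mu|e^\mu|
+o(1)\Big(\frac1P\sum_\mu(e^\mu)^2\Big)^{1/2}.
\]
If $c_0\ne0$, the same holds with the right-hand side doubled.
\end{lemma}

\begin{proof}
Let $A$ have zero diagonal and entries
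$A_{\mu'\mu}=g([\zeta^\mu]^T\zeta^{\mu'})-c_0$, each distributed as $g(z)-c_0$.
Let $Q(t)=\sum_{j\ge1}c_j^2t^j$, and let $j_0\ge1$ be the first index with
$c_{j_0}\ne0$. Expand ${\mathbb E}\,{\rm tr}(A^TA)^2$. A term with four distinct
indices equals ${\mathbb E}\,Q([\zeta^1]^T[\zeta^2])^2=O(N^{-j_0})$, as one sees
by averaging over the two row examples first. The other $O(P^3)$ terms are
bounded. Therefore
\[
{\mathbb E}\,\|N^{-p/2}A\|^4\le C\alpha^4N^{-j_0}+C\alpha^3N^{-p/2}.
\]
This vanishes for fixed $\alpha$. In Theorem~\ref{T2} the first term vanishes
because $j_0\ge2$ in case (I) and $j_0\ge3$ in case (II). The second is at most
$C\alpha^2N^{-1-\sigma}\to0$.

Put $f_\mu(\xi)=g([\zeta^\mu]^T\zeta)$. If $c_0\ne0$, in which case $\alpha$ is
fixed, subtract from $f_\mu$ the network $\langle g(U^T\zeta)\rangle_U$, with
$U$ uniform on the unit sphere of $\R^N$. By (\ref{typ}) this network equals
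$c_0+o(1)$ on all examples, and a matrix with entries $o(1)$ has norm $o(P)$.
In both cases the matrix $N^{-p/2}f_\mu(\xi^{\mu'})$ is within $o(1)$ of the
identity in operator norm. Inverting it gives
$f_e=N^{-p/2}\sum_\mu\tilde e^\mu f_\mu$ with $|\tilde e-e|\le o(1)|e|$. The
Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
I begin by rewriting (\ref{limit}). Let $M_\pm=\int m_\pm\dd\nu$ and consider
the convex program
\begin{equation}
\inf_{\nu,e}\Big\{\frac{|\nu|}\alpha+\La\ell(y,F_\nu+e)\Ra\ :\
\alpha\La e_+\Ra\le M_+,\ \ \alpha\La e_-\Ra\le M_-\Big\},
\label{primal}
\end{equation}
where $e=e(\gamma,y)$ is square integrable. Write $\delta_\pm$ for the point
masses at the types $(\pm1,0,1)$. The choice $\nu=t(\delta_++\delta_-)$, $e=y$
has $F_\nu=0$ and finite cost, and satisfies both constraints strictly for large
$t$. By the multiplier theorem for strictly feasible convex programs
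\cite[Section 8.3]{Lue69}, there are prices $b^*$ for which the infimum of the
Lagrangian equals the value of (\ref{primal}). The infimum over $e$ may be taken
pointwise \cite[Theorem 14.60]{Roc98}, and this turns the Lagrangian into
$L_{b^*}(\nu)$. Conversely, the cost of a feasible pair $(\nu,e)$ is at least
$L_b(\nu)$ for every $b$. Hence (\ref{primal}) has the value $E_*$, and
\begin{equation}
L_{b^*}(\nu)\ge E_*\quad\mbox{for all }\nu .
\label{saddle}
\end{equation}

\emph{Upper bound.} Take a feasible pair $(\nu,e)$ of finite cost and put
$e^\mu=e(\gamma^\mu,y^\mu)$. Let $w_\mu(\theta)=\alpha e^\mu_\pm/M_\pm$ if
$\pm m(\theta)>0$, with $0/0=0$, and $w_\mu(\theta)=0$ if $m(\theta)=0$. By the
constraints, its mean $\bar w(\theta)$ is at most $1$. The network
\[
f(\xi)=\int s\Big\{\frac1P\sum_\mu w_\mu\,g(r^T\gamma+d\,[\zeta^\mu]^T\zeta)
+(1-\bar w)\La g(r^T\gamma+d\,U^T\zeta)\Ra_U\Big\}\dd\nu
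\]
has norm $|\nu|+o(1)$. Evaluate it on example $\mu'$. By (\ref{typ}) the term
$\mu=\mu'$ contributes
\[
\frac1\alpha\int w_{\mu'}\,(m+o(1))\dd\nu=(1+o(1))\,e^{\mu'}.
\]
Given $\xi^{\mu'}$, the other terms are independent and identically
distributed, and $[\zeta^\mu]$ is uniform and independent of $w_\mu$. Their
unconditional second moments are bounded. So, up to a mean square error
$O(1/P)$, the rest of $f(\xi^{\mu'})$ equals
$\int s\,\langle g(r^T\gamma^{\mu'}+d\,U^T\zeta^{\mu'})\rangle_U\dd\nu$. This
converges in mean square to $F_\nu(\gamma^{\mu'})$, since a coordinate of
$\sqrt NU$ converges to a Gaussian with all moments bounded. Thus
\[
\frac1P\sum_\mu\big(f(\xi^\mu)-F_\nu(\gamma^\mu)-e^\mu\big)^2=o(1).
\]
Lemma~\ref{L3} removes this discrepancy exactly at a cost $o(1)$ in norm. The
law of large numbers for $\ell(y,F_\nu+e)$ then gives $\min E_\D\le E_*+o(1)$.

\emph{Lower bound.} Let $f$ be trained, so that $\|f\|\le C$. Because $\zeta$ is
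independent of $(\gamma,y)$, Jensen's inequality allows us to replace $f$ by
$\bar f=\int s\,\bar g_r\dd\omega$ in the last average of (\ref{lower}). Let
$\beta_s=\max_{x=\pm1}|s\,g_\infty(x)|_{b^*}$, attained at $x_s$. Let $\nu'$ be
the image of $\omega$ under $(s,J)\mapsto(s,r,x_s\rho)$, so that
$F_{\nu'}=\bar f$. Lemma~\ref{L2} gives
\begin{equation}
E_\D(f)\ge L_{b^*}(\nu')+\frac1\alpha\int\beta_s\,(W+|d_{\mu_0}|^p)\dd\omega-o(1),
\qquad W=\rho^p-\sum_\mu|d_\mu|^p .
\label{waste}
\end{equation}
Let $\mu(J)$ be the first index maximizing $|d_\mu|$, and let $d_J=d_{\mu(J)}$.
Then $|d_J|\le\rho$, and (\ref{bessel}) implies
\begin{equation}
W\ge\rho^2\,(\rho^{p-2}-|d_J|^{p-2})-o(1)\ge-o(1).
\label{Wlow}
\end{equation}
Together with (\ref{saddle}) and the upper bound, this proves
$\min E_\D=E_*+o(1)$. It also shows that $L_{b^*}(\nu')=E_*+o(1)$ and that the
integral in (\ref{waste}) is $o(1)$.

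\emph{Condensation.} Suppose $\beta_s=0$ for one of the signs. If $g$ is odd,
then $b^*=0$ and $\ell_{b^*}(y,u)$ does not depend on $u$. If $g\ge0$, then
$b^*_s=0$ and $\ell_{b^*}(y,u)$ is nondecreasing in $su$. In either case,
deleting from $\nu'$ all types of sign $s$ lowers $L_{b^*}$ by at least their
mass divided by $\alpha$. By (\ref{saddle}) this mass is $o(1)$. So the factor
$\beta_s$ can be removed from the integral in (\ref{waste}), and this integral
is still $o(1)$, uniformly in $\mu_0$. On the compact set
$0\le|d_J|\le\rho\le1$, the continuous function in the middle of (\ref{Wlow})
vanishes only if $|d_J|=\rho$. It follows that
\begin{equation}
\int(\rho-|d_J|)\dd\omega=o(1),\qquad
\int\sum_{\mu\ne\mu(J)}|d_\mu|^p\dd\omega=o(1),\qquad
\max_\mu\int|d_\mu|\dd\omega=o(1).
\label{cond}
\end{equation}
The second relation follows from the first and (\ref{bessel}), and the third
uses H\"older's inequality. Since
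$|J_\perp-d_J[\zeta^{\mu(J)}]|^2=\rho^2-d_J^2$, part (b) is proved.

\emph{The limiting function.} Let $\nu$ be the image of $\omega$ under
$(s,J)\mapsto(s,r,\rho\sign d_J)$, with $\sign0=1$. Again $F_\nu=\bar f$. By
(\ref{cond}) and Lemma~\ref{L2}, $L_b(\nu)\le E_*+o(1)$ for every fixed $b$.
Take any open neighbourhood of $\mathcal M$. The measures of mass at most $C$
outside it form a compact set, which is covered by finitely many open sets
$\{L_b>E_*+t\}$ with $t>0$. So $\nu$ lies in the neighbourhood with probability
tending to one. The map $\nu\mapsto F_\nu$ is continuous into $L^2$ by dominated
convergence, and (a) follows with $\bar f$ in place of $f$.

It remains to bound $f-\bar f$. By Gaussian interpolation, the covariance over
$\zeta$ of two units, averaged over $\gamma$, is in absolute value at most
$|J_\perp^TJ'_\perp|\sup_J\langle g'(J^T\xi)^2\rangle$. Replace $J_\perp$ by
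$d_J[\zeta^{\mu(J)}]$ and use (\ref{typ}) and (\ref{cond}). This gives
\[
\La(f-\bar f)^2\Ra\le C\sum_\mu\Big(\int_{\mu(J)=\mu}|d_\mu|\dd\omega\Big)^2+o(1)
\le C\max_\mu\int|d_\mu|\dd\omega+o(1)=o(1),
\]
and proves (a).

\emph{Stored examples.} The functions $\bar g_r$ depend continuously on a
parameter in a fixed compact set and have an integrable envelope. They thus
obey a uniform law of large numbers, also after multiplication by random signs.
So the proof of (\ref{ulln}) also gives
\[
\frac1P\sum_\mu|f_K(\xi^\mu)-\bar f(\gamma^\mu)|=\La|f-\bar f|\Ra+o(1)=o(1).
\]
By (\ref{spike}), part (c) follows if
$\int\sum_{\mu\ {\rm not\ stored}}|d_\mu|^p\dd\omega=o(1)$. The terms
$\mu\ne\mu(J)$ are covered by (\ref{cond}). For almost every unit whose $\mu(J)$
is not stored, $|d_J|\le(1-\eta)\rho$. Hence $|d_J|^p\le(\rho-|d_J|)/\eta$, and
(\ref{cond}) applies again.
\end{proof}

Before going on to wide teachers, I draw three consequences. They concern the
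hard losses, for which $\ell_{(1,1)}(y,u)$ equals $|y-u|$ for interpolation and
$(1-yu)_+$ for maximal margin. The first gives, for the present model, an exact
value for the critical size proposed in \cite{Var23}.

\begin{corollary}\label{C1}
In Theorem~\ref{T1} let $k\ge1$, $y=\pm1$ and $\langle y\rangle=0$, with either
hard loss. Put
\begin{equation}
\alpha_c=\inf_{0<|r|\le1}
\frac{1-(1-|r|^2)^{p/2}}{|\La y\,\bar g_r(\gamma)\Ra|}\in[0,\infty].
\label{crit}
\end{equation}
If $\alpha<\alpha_c$, every trained network has $\langle f^2\rangle=o(1)$ and
stores all but $o(P)$ of the examples. If $\alpha>\alpha_c$, then $E_*<1$ and
$\langle yf\rangle\ge1-E_*-o(1)$.
\end{corollary}

\begin{proof}
Both losses satisfy $\ell_b(\pm1,u)\ge b_\pm(1\mp u)$. Therefore
\begin{equation}
L_{(1,1)}(\nu)\ge1+\frac1\alpha\int
\big\{1-(1-|r|^2)^{p/2}-\alpha s\La y\bar g_r\Ra\big\}\dd\nu
\ge1-\La yF_\nu\Ra .
\label{lin}
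\end{equation}
Taking $\nu=\frac\alpha2(\delta_++\delta_-)$ and $e=y$ in (\ref{primal}) shows
$E_*\le1$. For $\alpha<\alpha_c$ the integrand in (\ref{lin}) is zero at $r=0$
and positive elsewhere. So a minimizer is supported on $r=0$, and $F_\nu$ is the
constant $F=c_0(\nu_+-\nu_-)$, where $\nu_\pm$ is the mass of sign $\pm$. For odd
$g$ this is zero. For $g\ge0$ we have, for all $b$,
\[
1\ge L_b(\nu)\ge\frac{\nu_++\nu_-}\alpha
+\sum_\pm b_\pm\Big(\frac{1\mp F}2-\frac{\nu_\pm}\alpha\Big).
\]
This forces $\nu_\pm=\alpha(1\mp F)/2$. So $F=-\alpha c_0F$, and again $F=0$.
As $|f(\xi^\mu)|\ge1$, parts (a) and (c) of the theorem give the first claim.

For $\alpha>\alpha_c$ choose a type $\theta$ with $d\ge0$ at which the integrand
has a negative value $-\Gamma$. Take
$\nu=t\delta_\theta+\nu_+\delta_++\nu_-\delta_-$ and $e=y-F_\nu$. Both
constraints of (\ref{primal}) hold with equality if
\[
M_+-M_-=-\alpha\La F_\nu\Ra,\qquad M_++M_-=\alpha\La|1-yF_\nu|\Ra .
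\]
Since $1+\alpha c_0>0$, the first equation fixes $\nu_+-\nu_-=O(t)$. The second
then fixes $\nu_++\nu_-=\alpha+O(t)$, so both masses are positive for small $t$.
From $|1-x|\le1-x+x^2$ we get $|\nu|\le\alpha-\Gamma t+O(t^2)$. Thus $E_*<1$,
and (\ref{lin}) gives the second claim.
\end{proof}

In terms of (\ref{urb}), $\alpha_c$ is the point at which
$(1-|r|^2)^{p/2}/\alpha+|\langle y\bar g_r\rangle|$ ceases to be maximal at
$r=0$. If $c_1\langle y\gamma\rangle\ne0$, the denominator of (\ref{crit}) is of
first order in $r$ and $\alpha_c=0$. For small $\alpha$ the integrand in
(\ref{lin}) is then negative only for some $0<|r|<1$, so every minimizer uses
such types. Their units mix the relevant inputs with one example, and the
network does not split into two separate circuits. Parity shows the opposite
behaviour.

\begin{corollary}
Let $g(x)=x^p$ with $p=k\ge3$, let $\gamma$ be uniform on $\{\pm1\}^p$, and let
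$y$ be the parity $\Pi=\gamma_1\cdots\gamma_p$, flipped independently with
probability $q<\frac12$. For either hard loss, trained networks converge in mean
square to $0$ if $\alpha<\alpha_c$ and to $\Pi$ if $\alpha>\alpha_c$, where
\[
\alpha_c=\frac{p^{p/2}}{p!\,(1-2q)} .
\]
\end{corollary}

\begin{proof}
Put $\kappa=p!/p^{p/2}$. Then
$|\langle\Pi\bar g_r\rangle|=p!\,|r_1\cdots r_p|\le\kappa|r|^p
\le\kappa\,\{1-(1-|r|^2)^{p/2}\}$, with equality if all $|r_i|=p^{-1/2}$. This
evaluates (\ref{crit}) and settles $\alpha<\alpha_c$. The identity
$\sum_{x\in\{\pm1\}^p}x_1\cdots x_p\,(x^T\gamma)^p=2^pp!\,\Pi$ represents $\Pi$
by a measure of mass $1/\kappa$. Adding $\alpha q(\delta_++\delta_-)$ and taking
$e=y-\Pi$ gives $E_*\le1/(\alpha\kappa)+2q$. On the other hand
\[
L_{(1,1)}(\nu)\ge\La\phi(\Pi F_\nu)\Ra,\qquad
\phi(t)=\frac t{\alpha\kappa}+(1-q)(1-t)_++q(1+t)_+ .
\]
For $\alpha>\alpha_c$ the only minimum of $\phi$ is
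$\phi(1)=1/(\alpha\kappa)+2q$. So $F_\nu=\Pi$ for all $\nu\in\mathcal M$.
\end{proof}

Above the jump, the network fits every wrong label and still generalizes
perfectly. For large $\alpha$, fitting the noise is harmless for any rule,
provided the activation is suitable.

\begin{corollary}
In Theorem~\ref{T1} let $g(x)=x|x|^{p-1}$, where $p$ is not an odd integer, and
let one component of $\gamma$ be the constant $1$. Send $N\to\infty$ and then
$\alpha\to\infty$. For interpolation, $\langle|y-f|\rangle$ tends to its least
possible value, that of the conditional median. For maximal margin, the
classification error tends to the Bayes error.
\end{corollary}

\begin{proof}
As $c_0=0$, adding multiples of $\delta_\pm$ does not change $F_\nu$. So
(\ref{primal}) gives
$E_*\le|\nu|/\alpha+\langle\ell_{(1,1)}(y,F_\nu)\rangle$ for every $\nu$. By
(\ref{limit}) and Theorem~\ref{T1}(a),
$\langle\ell_{(1,1)}(y,f)\rangle\le E_*+o(1)$. The function $g$ is homogeneous
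and not a polynomial, and one of its finite differences of order greater than
$p$ is bounded and nonconstant. Networks with such an activation and arbitrary
weights and biases are dense in $L^1$ of any finite measure \cite{Hor91}. So the
$F_\nu$ are dense, and $\langle\ell_{(1,1)}(y,f)\rangle$ tends to its infimum
over all functions. For maximal margin use that the excess classification error
is at most the excess of $\langle(1-yf)_+\rangle$ \cite{Zha04}.
\end{proof}

For a wide teacher the norm of the network can diverge, and compactness is no
longer available. It is replaced by an explicit approximate Lagrange
multiplier.

\begin{proof}[Proof of Theorem~\ref{T2}]
Choose coordinates with $B_i^T\xi=\xi_i$. Put
\[
\check a_i=a_i-\hat a_i,\qquad R=f_0-f_*=\sum_i\check a_i\,g(\xi_i).
\]
Then $|\check a_i|\le\tau\to0$, $\langle R^2\rangle=\epsilon$ and
$\|f_*\|\le\sum_ia_i^2/\tau\le C\alpha$. Since
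$\sum_i|\check a_i|^3\le C\tau$, Lindeberg's replacement argument gives
$\langle\phi(R)\rangle=\langle\phi(\sqrt\epsilon z)\rangle+O(\tau)$ whenever
$\phi'''$ is bounded. In particular $\hat\chi=\langle\Phi''(R)\rangle$ satisfies
$\alpha v\tau\hat\chi=1+o(1)$.

\emph{Upper bound.} Let $e^\mu$ attain the minimum defining $\tilde\ell(t^\mu)$
at $t^\mu=y^\mu-f_*(\xi^\mu)$. Then $|e^\mu|\le\tilde\ell(t^\mu)\le|t^\mu|$.
Lemma~\ref{L3} and Chebyshev's inequality give
\begin{equation}
\min E_\D\le E_\D(f_*+f_e)\le\|f_*\|/\alpha+\La\Phi(R)\Ra+o(1).
\label{up2}
\end{equation}
So trained networks have $\|f\|\le C\alpha$.

\emph{The multiplier.} With $Q(t)=\sum_{j\ge2}c_j^2t^j$, I claim that uniformly
in $J$
\begin{equation}
\La\Phi'(R)\,g(J^T\xi)\Ra=\hat\chi\sum_{i\le H}\check a_i\,Q(J_i)+O(\tau^{3/2}).
\label{stein}
\end{equation}
The first term on the right is $\langle\hat\chi R\,g(J^T\xi)\rangle$. Let
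$G=\sum_{j\ge2}c_jh_{j-2}/\sqrt{j(j-1)}$, which is square integrable, and let
$\partial_J$ be the derivative along $J$. Two Gaussian integrations by parts
give
\[
\La(\Phi'(R)-\hat\chi R)\,g(J^T\xi)\Ra=
\La\Phi'''(R)(\partial_JR)^2G(J^T\xi)\Ra
+\sum_i\check a_iJ_i^2\La(\Phi''(R)-\hat\chi)\,g''(\xi_i)\,G(J^T\xi)\Ra .
\]
Because $c_1=0$, the derivative $\partial_JR=\sum_i\check a_iJ_ig'(\xi_i)$ is a
sum of independent centred terms. Hence
$\langle(\partial_JR)^4\rangle\le C\tau^4$ for every unit vector $J$, and the
first average is $O(\tau^2)$.

In the $i$-th term of the sum, replace $\Phi''(R)-\hat\chi$ by its conditional
mean $Y$, given the projection of $\xi$ on a plane containing $B_i$ and $J$.
This $Y$ is centred and bounded. The Gaussian Poincar\'e inequality in the plane
and the bound on the derivatives of $R$ give $\langle Y^2\rangle\le C\tau^2$, so
$\langle Y^4\rangle\le C\tau^2$. By H\"older's inequality with exponents $4,4,2$,
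the average is $O(\tau^{1/2})$. As $\sum_i|\check a_i|J_i^2\le\tau$, this proves
(\ref{stein}).

Let $T(J)=v^{-1}\sum_{i\le H}Q(|J_i|)$, which is at most $1$. Recall that
$Q(1)=v$ and that $\check a_i=\tau\sign\hat a_i$ if $\hat a_i\ne0$. Then
(\ref{stein}) yields
\begin{equation}
\La\Phi'(R)f\Ra\le\frac1\alpha\int T\dd\omega+o(1),\qquad
\La\Phi'(R)f_*\Ra=\frac{\|f_*\|}\alpha+o(1).
\label{dual}
\end{equation}

\emph{Competition between teacher and examples.} Define
\[
V=1-T(J)-\sum_\mu|d_\mu|^p,\qquad t=\max_{i\le H}|J_i|,\qquad
d=\max_\mu|d_\mu|,\qquad\lambda=1-c_2^2/v .
\]
Here $\lambda>0$ because $g$ is not quadratic, and
$Q(x)\le vx^2(1-\lambda+\lambda x)$ on $[0,1]$. In case (I) take
$I=\{1,\dots,H\}$. In case (II) take $I=\{i\le H:|J_i|>N^{-1/4}\}$. Then
$|I|\le\sqrt N$ and, as $\lambda=1$, the other indices contribute at most
$N^{-1/4}$ to $T$. In both cases (\ref{bessel}) gives
\[
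1-V\le|J_I|^2(1-\lambda+\lambda t)+(1-|J_I|^2)\,d^{\,p-2}+o(1),
\]
and therefore
\begin{equation}
V\ge\min\{\lambda(1-t),\,1-d^{\,p-2}\}-o(1)\ge-o(1).
\label{Vlow}
\end{equation}

\emph{Lower bound.} Let $f$ be trained and put $X=f-f_*$. For $b=(1,1)$ we have
$\langle\ell_b(y,f)\rangle=\langle\Phi(R-X)\rangle$. So Lemma~\ref{L2} and
(\ref{dual}) give
\[
E_\D(f)\ge\frac{\|f_*\|}\alpha+\La\Phi(R)\Ra+\frac1\alpha\int V\dd\omega
+\La\Phi(R-X)-\Phi(R)+\Phi'(R)X\Ra-o(1).
\]
The quantity inside the last average is nonnegative by convexity. Comparison
with (\ref{up2}) gives the value of the minimum, and shows that the last average
and $\alpha^{-1}\int V\dd\omega$ are both $o(1)$. With (\ref{Vlow}) this proves
(b).

Since $\Phi''>0$, on the event $|R|\le L$ the quantity inside the last average
is at least $c_L\min(1,X^2)$, with $c_L>0$. The complementary event has
probability at most $C/L^2$. Hence $\langle\min(1,|X|)\rangle=o(1)$, and
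$f_0-f=R-X$ is asymptotically Gaussian with variance $\epsilon$. If $g$ is a
polynomial, $X$ is a polynomial of degree at most $p$ in Gaussian variables, and
hypercontractivity gives $\langle X^4\rangle\le9^p\langle X^2\rangle^2$
\cite{Jan97}. By the Paley--Zygmund inequality,
$X^2\ge\langle X^2\rangle/2$ with probability at least $9^{-p}/4$. So
$\langle X^2\rangle=o(1)$, which completes (a).
\end{proof}

In independent component analysis, alignment with a single example is the way
in which a polynomial contrast fails. In a wide network the same effect provides
a memory whose price is linear in the size of each correction, and this is why
the training set drops out of the limiting problem. The mechanism rests on the
inequality $\sum_\mu|d_\mu|^p\le(\sum_\mu d_\mu^2)^{p/2}$, which for $p>2$ is
strict unless at most one overlap is nonzero. It gives no information for
$p\le2$. Nor do the theorems cover ordinary weight decay on both layers, which
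for homogeneous activations of degree $p>2$ amounts to a concave penalty on the
read-out. Whether gradient descent reaches the minima described here in
polynomial time remains open. The metastable states found for a single unit in
\cite{Urb03} suggest that it may need more examples.

\end{document}
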